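# Recurrence Analysis in Several Variables: A Master Theorem with Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recurrence relations for the expected runtime of mutually recursive randomized procedures with any number of integer parameters. A call may keep, decrement, halve or randomly scale each parameter. Calls have constant positive weights, and the non-recursive costs are sums of products of non-negative powers of the parameters and their logarithms. There are no maxima and no comparisons between parameters. For this class we prove a master theorem: the cost on input $(N,\dots,N)$ is either superpolynomial or
$$\Theta\big(N^{p_0}(\ln N)^{p_1}(\ln\ln N)^{p_2}\cdots\big),$$
with finitely many factors. Conversely, every finite sequence of real exponents $p_1,p_2,\dots$ occurs for some $p_0$. Both results are unconditional. For rational data we also give algorithms that compute the exponents and decide whether a given multi-parameter bound holds on all inputs. The algorithms use a decision procedure for the real exponential field, which exists if Schanuel's conjecture holds.

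## 1 Introduction

*Recurrences for expected runtime.* The analysis of a recursive randomized algorithm usually ends with a recurrence relation. To automate this last step, one needs to know which orders of growth can occur and how to find the right one.

*One variable.* For divide-and-conquer recurrences in one variable, the master theorems of Akra and Bazzi [2] and Roura [19] give the answer. Chatterjee, Fu and Murhekar [3] introduced a language with decrement, halving and uniformly random subproblem sizes. They gave a sound linear-time test for the bounds $\ln n$, $n$ and $n\ln n$.

*Several variables.* The method of [3] also admits a second parameter, provided that it never changes. Its authors asked for an analysis of recurrences with more than two variables, or with variables that interact.

*Challenges.* Three difficulties arise when several parameters shrink.

1. *New orders of growth.* Two variables already give $N\ln\ln N$ and irrational powers of $\ln N$ (Section 2.2), so the usual templates miss the tight bound.
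2. *Interacting scales.* A loop that halves $n$ and decrements $m$ in effect compares $\ln n$ with $m$. If another loop halves $m$, then $\ln\ln n$ matters too, and the effect can be nested.
3. *No reduction to one variable.* Replacing the parameters by one weighted size, as in [8], loses the logarithmic factors that we want to determine.

*Analysis problem.* We consider systems in which every call applies one of the operators of [3], or a more general random scaling, to any subset of the parameters. The parameters interact because they shrink together, possibly by the same random factor, and because each can stop a call. We do not allow guards, maxima, decaying costs such as $1/n$, or updates that read another parameter.

*Our contributions.* For this class we prove the following.

1. *Master theorem.* Along every curve $(N^{v_1},\dots,N^{v_d})$ with all $v_i>0$, the solution is superpolynomial or is $\Theta$ of a finite product of powers of $N,\ln N,\ln\ln N,\dots$ (Theorem 1). Thus orders such as $N\log^*N$ and $Ne^{\sqrt{\ln N}}$ never occur, and the solution never oscillates between different orders.
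2. *Complete algorithms.* Assume Schanuel's conjecture and rational data. Then the exponents are computable, and bounds such as $O(n\ln m+m)$ are decidable (Theorem 2).
3. *Tightness.* Every depth of iterated logarithm occurs, with arbitrary exponents on the logarithms (Theorem 4).

*Novelty and technical contribution.* We show that a smoothed solution equals, up to a constant factor, an explicit finite-dimensional integral. We then prove two results about integrals. The first says that integrals of non-negative functions definable in the real exponential field are definable up to a constant factor (Theorem 3). The second identifies a class of integrals that reproduces itself when the exponential rate is divided out and the parameter is replaced by its logarithm (Lemma 2). The second result produces the iterated logarithms one at a time, and the first shows that the process stops.

## 2 Recurrence Relations

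Let $\mathbb N=\{1,2,\dots\}$, $t_+=\max(t,0)$, $\ln^+t=(\ln t)_+$ and $\lg t=1+\ln t$. We write $\ln_k$ and $\lg_k$ for $k$-fold iterates, with $\ln_0t=\lg_0t=t$. The Euclidean norm is $|\cdot|$. We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\asymp B$ for $A\lesssim B\lesssim A$.

### 2.1 Multivariate Randomized Recurrences

**Updates.** An *update* $\pi$ maps $n\in\mathbb N^d$ to a random vector. It replaces each coordinate $n_i$ by one of
$$n_i,\qquad n_i-1,\qquad \lceil n_i/2\rceil,\qquad \lfloor R_i\,n_i\rfloor .$$
Each $R_i$ is a constant in $(0,1)$ or is uniform on a subinterval of $(0,1)$. Several coordinates may share one random factor, and distinct factors are independent. The last two forms *scale* the coordinate, by the *factors* $1/2$ and $R_i$ respectively.

**Tolls.** A *toll* is a non-empty finite sum of monomials $c\prod_i n_i^{a_i}(\lg n_i)^{b_i}$, with $c>0$ and $a_i,b_i\ge0$.

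**Systems.** A *system* is a finite directed multigraph whose vertices are *procedures* and whose edges are *calls*. Each procedure $u$ has a toll $g_u$. Each call $e$ has a weight $w_e>0$ and an update $\pi_e$. Every cycle must modify some coordinate, and every procedure must be reachable from a fixed initial one. The recurrence relation is
$$T_u(n)=g_u(n)+\sum_{e:\,u\to u'}w_e\cdot\mathbb E\big[T_{u'}(\pi_e(n))\big].$$
A call is *executed* only if every coordinate that it modifies strictly decreases and remains at least $1$. Otherwise it contributes $0$. This convention supplies the base cases.

We write $T$ for the function of the initial procedure. Using the same random factors for two inputs shows that $T$ is non-decreasing in every coordinate. A system is *rational* if all constants in its description are rational.

The two averaging terms of [3] are $\mathbb E\,T(\lfloor Rn\rfloor)$ with $R$ uniform on $(0,1)$ and on $(1/2,1)$. So every recursive term of that language is available for every variable.

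### 2.2 Motivating Examples

**Example 1 (Truncated search inside Quick-Sort).** Let
$$S(n,m)=1+\frac1n\sum_{j=1}^{n-1}S(j,m-1),\qquad T(n,m)=1+S(n,m)+\frac2m\sum_{j=1}^{m-1}T(n,j).$$
Here $S$ is a randomized search cut off after $m$ probes, and $S(n,m)\asymp\min(m,\lg n)$. The usual solution of the Quick-Sort recurrence gives
$$T(N,N)\asymp N\sum_{j\le N}\frac{\min(j,\lg N)}{j^2}\asymp N\ln\ln N.$$

**Example 2 (Two ways to halve).** Let $T(n,m)=1+T(\lfloor n/2\rfloor,m)+T(n,\lfloor m/2\rfloor)$. With $l=\lfloor\log_2N\rfloor$ we have $T(N,N)=\binom{2l+2}{l+1}-1\asymp N^2/\sqrt{\ln N}$.

**Example 3 (An irrational exponent).** Let $S(n,m)=1+2S(\lfloor n/2\rfloor,m-1)$ and $T(n,m)=1+S(n,m)+3T(n,\lfloor m/2\rfloor)$. The calculation in Appendix E gives $T(N,N)\asymp N\,(N/\ln N)^{\log_23}$.

## 3 Expected-Runtime Analysis

For $v\in(0,\infty)^d$ put $N^v=(\lceil N^{v_1}\rceil,\dots,\lceil N^{v_d}\rceil)$. By monotonicity, $T(N^v)$ is the largest expected cost among the inputs $n\le N^v$.

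**Theorem 1 (Master theorem).** *For every system and every $v\in(0,\infty)^d$, one of the following holds.*

1. *$T(N^v)/N^c\to\infty$ for every $c$.*
2. *There are $k\ge0$ and reals $p_0,\dots,p_k$ such that $T(N^v)=\Theta\big(\prod_{i=0}^k(\ln_iN)^{p_i}\big)$.*

A *bound expression* is a finite sum of products of rational powers of the functions $\lg_k n_i$, where $k\ge0$. We consider two algorithmic problems.

- *Decision problem.* The input is a rational system and a bound expression $f$. Decide whether $T(n)\lesssim f(n)$ on all of $\mathbb N^d$.
- *Quantitative problem.* The input is a rational system and a rational $v$. Decide which case of Theorem 1 holds. In the second case, output $k$ and the exponents.

Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Exponents are output as first-order formulas of $\mathbb R_{\exp}$ that define them. A decision procedure for $\mathbb R_{\exp}$ can then approximate them and compare them exactly.

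**Theorem 2 (Soundness and completeness).** *Both problems are solvable with an oracle for the first-order theory of $\mathbb R_{\exp}$. In particular, they are solvable by ordinary algorithms if Schanuel's conjecture holds.*

The second sentence follows from the first by the theorem of Macintyre and Wilkie [12] that Schanuel's conjecture makes this theory decidable.

## 4 The Synthesis Algorithm

*Main ideas.* The analysis has three steps.

1. We smooth $T$ on the logarithmic scale and express the result as an integral.
2. We evaluate the integral up to a constant factor by a formula of $\mathbb R_{\exp}$.
3. We determine the shape of this formula along the curve $N^v$.

The proofs are in the appendices.

**Background.** *Definable* means definable in $\mathbb R_{\exp}$ with real parameters. *Subanalytic* means globally subanalytic. *Homogeneous* means positively homogeneous of degree one. A *cone* is a set invariant under positive dilations; it need not be convex. We use the following known facts.

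- **(F1)** [22, 10] $\mathbb R_{\exp}$ is o-minimal. The domain of a definable function $f$ splits into finitely many definable pieces on which $f$ is the first coordinate of a definable map $y(x)\in\mathbb R^m$ of the following kind: it solves $m$ polynomial equations in $x,e^x,y,e^y$, and the Jacobian with respect to $y$ is non-singular.
- **(F2)** [6] The definable germs at $+\infty$ form a Hardy field. It is the union of subfields $\mathcal H_k$ such that $\mathcal H_k$ contains $\mathbb R$ and $\ln_0x,\dots,\ln_kx$, and every unbounded element of $\mathcal H_k$ eventually exceeds some $(\ln_kx)^\varepsilon$, $\varepsilon>0$, in absolute value. (Take the germs whose logarithmic-exponential series has logarithmic depth at most $k$.)
- **(F3)** [7, 23] Subanalytic sets form an o-minimal structure in which functions of one variable are polynomially bounded at infinity. For a subanalytic set with empty interior, the $\varepsilon$-neighbourhood has volume $O(\varepsilon)$ in every unit ball, uniformly over the balls.
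- **(F4)** (Preparation [11, 17].) Let $b_1,\dots,b_k$ be positive subanalytic functions of $(x,t)\in D\subseteq\mathbb R^m\times\mathbb R$. Then $D$ splits into finitely many subanalytic graphs and bands over sets of $x$. On each band, $b_i\asymp A_i(x)|t-\theta(x)|^{q_i}$, where $A_i$ and $\theta$ are subanalytic, $q_i\in\mathbb Q$, and $t-\theta(x)$ has constant non-zero sign.

### 4.1 From Recurrences to Integrals

A *component* is a strongly connected component of the system. For a component $C$, let $r_C$ be the spectral radius of the weight matrix of those calls in $C$ that scale no coordinate.

**Proposition 1.** *Suppose that every component $C$ either has $r_C<1$, or has $r_C=1$ and contains no scaling call. Then $T$ is polynomially bounded. Otherwise case 1 of Theorem 1 holds for every $v$.*

**Definition 1 (Envelope).** Let $K$ exceed all sums $a_i+b_i$ in the tolls. For $x\in[0,\infty)^d$ put
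$$T^\sharp(x)=\int_{[0,\infty)^d}e^{-K|\xi|_1}\,T\big(\lceil e^{x+\xi}\rceil\big)\,d\xi\ \in(0,\infty].$$

*Routes and profiles.* A *route* consists of components $C_1,\dots,C_s$, one call from each to the next, a final procedure in $C_s$, and one monomial of its toll. The component $C_1$ contains the initial procedure. The *root* $u_j$ is the procedure at which $C_j$ is entered. A *loop* is a walk from $u_j$ up to its first return to $u_j$.

Once its random factors are drawn, a walk in $C_j$ has a *profile* $z_j=(y_j,D_j,k_j)\in\mathbb R^{2d+1}$:

- $e^{-y_{j,i}}$ is the product of the factors applied to coordinate $i$;
- $D_{j,i}$ is the number of decrements of coordinate $i$;
- $k_j$ is the number of returns to the root.

The weight of a walk is the product of the weights of its calls. Let $\rho_j$ be the weighted sum, over all loops, of the laws of their profiles. Let $\delta_j$ be the affine dimension of the support of $\rho_j$, with $\delta_j=0$ if there are no loops.

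*The integrand.* For $z=(z_1,\dots,z_s)$ define
$$S_i=\sum_jy_{j,i},\qquad \nu_i=\max\Big(S_i,\ \max_j\Big(\sum_{l<j}y_{l,i}+\ln^+|D_{j,i}|\Big)\Big),\qquad r_i=\max(x_i,\nu_i)-S_i .$$
Informally, $e^{\nu_i}$ is the size of the $i$-th input that a path needs. Using the exponents $a_i,b_i$ of the chosen monomial, put
$$\ln W(x,z)=\sum_i\big(-K(\nu_i-x_i)_++a_ir_i+b_i\ln^+r_i\big).$$
Next put
$$m_j(\zeta)=\int e^{-\zeta\cdot z_j}\rho_j(dz_j),\qquad h_j(z_j)=\min\{\zeta\cdot z_j:\ |\zeta|_\infty\le K',\ m_j(\zeta)\le1\}.$$
Here $K'$ is an integer such that $K'-d$ exceeds the Lipschitz constant of $\ln W$ in $z$, and $m_j(K',\dots,K')<1$ for all $j$. The route contributes the function
$$\varphi(x,z)=\ln W(x,z)+\sum_j\Big(h_j(z_j)-\frac{\delta_j}2\ln^+|k_j|\Big).$$

**Proposition 2.** *Such a $K'$ exists. Each $h_j$ is homogeneous, Lipschitz, subanalytic and definable. With sums over all routes, we have for $x\ge0$ and $n\in\mathbb N^d$*
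$$T^\sharp(x)\asymp\sum_\varphi\int e^{\varphi(x,z)}dz,\qquad T(n)\lesssim\sum_\varphi\int_{|z|\le C|n|}e^{\varphi(\ln n,z)}dz .$$

### 4.2 Algorithm for the Decision Problem

Integrals of definable functions need not be definable. Up to a constant factor, however, they are.

**Theorem 3 (Approximate integration).** *Let $f:\mathbb R^m\times\mathbb R^n\to[0,\infty]$ be definable. There is a definable $G:\mathbb R^m\to[0,\infty]$ such that*
$$\int f(x,z)\,dz\asymp G(x)\qquad\text{for all }x.$$
*If $f$ is given by a parameter-free formula, such a formula for $G$ can be found with an oracle for $\mathbb R_{\exp}$.*

**Algorithm *MultiDec*.** The input is a rational system and a bound expression $f$.

1. *Envelope.* Choose an integer $K$ as in Definition 1 that also exceeds the $\ell_1$-Lipschitz constant of $x\mapsto\ln f(e^x)$ on $x\ge0$.
2. *Transformation.* Construct the functions $\varphi$.
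3. *Integration.* Use Theorem 3 to obtain $G\asymp T^\sharp$.
4. *Checking.* Return the truth value of $\exists C\,\forall x\ge0:\ G(x)\le Cf(e^x)$.

### 4.3 Algorithm for the Quantitative Problem

Definability alone would allow orders such as $Ne^{\sqrt{\ln N}}$. The next notion captures the homogeneity that excludes them.

**Definition 2 (Conic integrals).** A *conic integral* is a function
$$I(L)=\int_X\exp h\big(L,z,\ln a(z)\big)\,dz\qquad(L\ge0).$$
Here $X\subseteq\mathbb R^n$ is a non-empty open subanalytic cone, and $a:X\to(0,\infty)^k$ is subanalytic and homogeneous. The function $h:\mathbb R^{1+n+k}\to\mathbb R$ is subanalytic, homogeneous and Lipschitz. For some $c,C>0$, all $z\in X$ and all $L\ge0$ we require

- **(C1)** $h(0,z,0)\le-c|z|$;
- **(C2)** $h(L,z,\ln a(z))+|\ln a(z)|\le h(L,z,0)+C\ln(2+|z|)$.

**Lemma 1.** *A conic integral satisfies $\ln I(L)=pL+O(\ln L)$ as $L\to\infty$, where $p=\sup_{z\in X}h(1,z,0)$.*

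We call $p$ the *rate*. The rate of a finite sum is the largest rate of its terms.

**Lemma 2 (Descent).** *Let $I$ be a finite sum of conic integrals, with rate $p$. For every sufficiently large $B$, the function*
$$I_1(\ell)=\int_0^\infty I(L)\,e^{-pL}\,e^{-B|\ell-\ln L|}\,\frac{dL}L$$
*is $\asymp$ a finite sum of conic integrals.*

**Proposition 3.** *Let $I$ be a finite sum of conic integrals, and suppose that $I\asymp G$ at infinity for a definable $G$. Then $\ln I(L)=\sum_{i=0}^kp_i\ln_iL+O(1)$ for some $k$ and some reals $p_i$.*

We apply this to
$$I(M)=\sum_\varphi\int\exp\Big(\varphi\big(\kappa^{-1}v\ln^+M,\ z\big)-K_1(|z|-M)_+\Big)dz,\tag{1}$$
where $\kappa=1+\max_iv_i$ and $K_1$ is a large constant specified in Appendix D.

**Proposition 4.** *Suppose that $T(N^v)=O(N^c)$, and take $K>(c+2)/\min_iv_i$ in Definition 1. Then $T(N^v)\asymp I(N^\kappa)$ for large $N$, and this function has the form in case 2 of Theorem 1.*

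Propositions 1 and 4 together give Theorem 1.

**Algorithm *MultiSynth*.** The input is a rational system and a rational $v$.

1. *Growth test.* If the condition of Proposition 1 fails, report superpolynomial growth.
2. *Degree.* Run *MultiDec* on the bounds $\sum_in_i^j$ for $j=1,2,\dots$ until one holds. This gives a value of $c$.
3. *Integration.* Apply Theorem 3 to (1) to obtain a formula for some $G(N)\asymp T(N^v)$.
4. *Exponents.* For $k=0,1,\dots$ ask whether there are $p_0,\dots,p_k$ with $G(N)=\Theta(\prod_i(\ln_iN)^{p_i})$. At the first positive answer, output the formulas defining these numbers.

## 5 Tightness Results

No smaller scale of logarithmic factors would suffice in Theorem 1.

**Theorem 4.** *For all $k\ge1$ and all reals $p_1,\dots,p_k$, there are $p_0\ge0$ and a system such that $T(N,\dots,N)=\Theta\big(\prod_{i=0}^k(\ln_iN)^{p_i}\big)$. The system modifies its parameters only by $\lfloor n/2\rfloor$ and $n-1$.*

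*Remark 1 (The role of transcendence).* For rationals $1<a<4$ and $b>1$, let
$$T(n,m)=1+S(n,m)+\tfrac4a\,T(\lfloor n/2\rfloor,m),\qquad S(n,m)=1+b\,S(n,\lfloor m/3\rfloor).$$
Then $T\asymp n^{2-\log_2a}m^{\log_3b}$, so $T\lesssim n^2+m^2$ exactly when $\log_3b\le\log_2a$. A complete algorithm must therefore compare such numbers exactly. Whether they can be equal without being integers is a case of the four exponentials conjecture.

*Remark 2 (Guards).* With guards $n_i=n_j$ and $n_i\ne n_j$, the standard simulation of two-counter machines makes the analysis undecidable for three variables. Counter $i\in\{1,2\}$ is the number of halvings of $n_i$ minus the number of halvings of $n_3$. An increment halves $n_i$, a decrement halves the other two variables, and a successful zero test halves all three. Give all calls weight $4$ and all procedures toll $1$. Then $T(N,N,N)$ is $O(1)$ if the machine halts and $\Omega(N^2)$ otherwise.

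## 6 Related Work

The language and the question come from Chatterjee, Fu and Murhekar [3]. Their test is far faster than our algorithms, gives explicit constants, and also handles the toll $1/n$. Later automated methods include potential-based expected-cost analysis [16] and tail bounds for probabilistic recurrences [21]; both search within templates. Ajdarów and Kučera [1] classify the asymptotic complexity of one-dimensional VASS Markov decision processes. The master theorems of [2, 19], and their extension in [24], concern one variable.

In several variables, Eppstein [8] solves recurrences with constant shifts up to a polynomial factor. His class includes maxima, which ours does not. When the shifts represent halvings, his gap is a power of $\ln N$. Systems with only the update $\lfloor n/2\rfloor$ and constant tolls lead to diagonals of rational functions. For these, asymptotics of the form $\lambda^ll^\alpha(\ln l)^\beta$ are known (see [9, Theorem 4.3]), and there are algorithms under genericity assumptions [13]. With $l=\log_2N$ this scale ends at $\ln\ln N$. These results do not cover a variable that is both scaled and decremented, which is the source of the deeper logarithms.

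Several ideas in the proofs have precedents. Chistikov, Kiefer, Murawski and Purser [4] reduced the big-O problem for weighted automata on bounded languages to $\mathbb R_{\exp}$. Estimating a Green function by exponential tilting is the method of Ney and Spitzer [14], and the use of band-limited functions in local limit estimates follows Stone [20]. The proof of Theorem 3 adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [18] to families with parameters. Integration by subanalytic preparation is due to Comte, Lion and Rolin [5]. The undecidability used in Remark 2 is Minsky's [15].

## 7 Conclusion

We determined the form of the polynomially bounded solutions, along polynomial curves, for guard-free randomized recurrences in any number of variables. Under Schanuel's conjecture we also obtained complete algorithms. We have no complexity bound for them and have not implemented them, so efficient and unconditional fragments are a natural next step. Other directions are decaying tolls, and updates that read several parameters, as in the exact two-parameter recurrence for Quick-Select.

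## A Proofs for Section 4.1

Unfolding the recurrence writes $T(n)$ as a sum over all paths from the initial procedure. A path contributes its weight times its expected final toll, counted on the event that all its calls are executed.

Call a closed walk at $u_j$, with its factors drawn, *$A$-good* if for every coordinate $i$ that is scaled by some call of $C_j$,
$$\sum_{\text{calls }t\text{ of the walk}}\big(\text{product of the factors applied to }i\text{ after }t\text{ in the walk}\big)\le A .$$

**Lemma 3 (Rounding).** *Consider a path along a route.*

*(a) Let $z$ list the profiles of its pieces in the components. If the path is executed from $n$, then $\nu_i\le\ln n_i+\ln3$ and $|z|\lesssim|n|$. Its final arguments are at most $3n_ie^{-S_i}$.*

*(b) Suppose that the path consists of $A$-good closed walks at the roots, with profiles $z$, and at most $A$ other calls, whose factors are at least $1/A$. There is a constant $C_A$ such that the path is executed whenever $\ln n_i\ge\nu_i+C_A$ for all $i$. Its final arguments are then at least $n_ie^{-S_i}/C_A$.*

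*Proof.* Fix $i$. Let $n(t)$ be the value of coordinate $i$ after $t$ calls. Let $\bar n(t)$ be $n_i$ times the product of the factors applied so far.

(a) We claim that $n(t)-1\le\bar n(t)$ and $\bar n(t)\ge1/2$. An executed scaling from $m$ to $m'$ with factor $R$ satisfies $m'-1\le R(m-1)$ and $R(m-1)\ge1/2$, for either rounding. Decrements preserve the claim too, so it follows by induction. Hence $n(t)\le3\bar n(t)$.

Now $\max(1,D_{j,i})$ is at most the value of the coordinate on entering $C_j$, and the final value is at least $1$. This gives the bounds on $\nu_i$ and on the final value. Every cycle decreases a coordinate, so the path has length $O(|n|)$. Together with $S_i\le\nu_i$, this bounds $|z|$.

(b) A call loses at most $1$ beyond its factor. Therefore
$$n(t)/\bar n(t)\ge1-\sum_{t'}1/\bar n(t'),$$
where $t'$ ranges over the calls up to $t$ that modify coordinate $i$. If $C_j$ scales $i$, goodness bounds the contribution of its closed walk by $O_A(e^{S_i}/n_i)$. Otherwise that contribution is $O_A(D_{j,i}\exp(\sum_{l<j}y_{l,i})/n_i)$. The other calls contribute $O_A(e^{S_i}/n_i)$.

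So the sum is $O_A(e^{\nu_i}/n_i)$. For large $C_A$ we obtain $n(t)\ge\bar n(t)/2\ge2$ throughout. ∎

**Proof of Proposition 1.** Assume the condition. By Lemma 3(a) and its proof, each piece of an executed path has length $O(|n|)$ and satisfies $y_{j,i}\le\ln(3|n|)$. It suffices to bound the expected total weight of such pieces in each component.

If $r_C=1$ and $C$ has no scaling call, this weight is $O(|n|)$ by Perron–Frobenius theory. If $r_C<1$, multiply the weight of each call by $\mathbb E e^{-\theta|y|_1}$, where $y$ is taken from its profile. For large $\theta$ the resulting matrix has spectral radius below $1$. The weight in question is then $O(|n|^{d\theta})$.

Now suppose that the condition fails for $C$. Then $r_C\ge1$. So at some $u\in C$, the closed non-scaling walks of length at most $m$ have total weight $\gtrsim m$. If $r_C>1$ this weight is exponential in $m$, and we are done.

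Otherwise choose a first-return walk $\gamma$ at $u$ that contains a scaling call. Fix $k$ and put $v_*=\min_iv_i$. Follow a fixed path to $u$ by $\alpha_1\gamma\cdots\alpha_k\gamma$, where the $\alpha_l$ are closed non-scaling walks of length at most $\varepsilon N^{v_*}$. These paths are distinct. For small $\varepsilon$, each is executed from $N^v$ with probability bounded below. Thus $T(N^v)\gtrsim N^{kv_*}$ for every $k$. ∎

**One component.** Fix $j$ and omit it from the notation. Let $U=\sum_{k\ge0}\rho^{*k}$ be the weighted law of the profiles of closed walks at the root $u$. Let $U^A$ be the part of $U$ that comes from $A$-good walks.

Let $M(\zeta)$ be the weight matrix of the component, with each call multiplied by $\mathbb Ee^{-\zeta\cdot z}$ for its own profile $z$. Let $J$ be the set of procedures of the component other than $u$. Then
$$m=M_{uu}+M_{uJ}(1-M_{JJ})^{-1}M_{Ju}$$
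if all entries are finite and $M_{JJ}$ has spectral radius below $1$. Otherwise $m=\infty$.

For our factors, $\mathbb ER^\vartheta$ is definable, and it is analytic on the open set where it is finite. Hence the same holds for $m$. As $\zeta$ tends to $+\infty$ along the diagonal, $M(\zeta)$ tends to a nilpotent matrix and $m(\zeta)\to0$. So $K'$ exists.

The set $Z=\{\zeta:|\zeta|_\infty\le K',\ m(\zeta)\le1\}$ is convex, and it is compact by Fatou's lemma. Since $m$ is analytic near $Z$, the set $Z$ is subanalytic as well as definable. This gives the properties of $h$ stated in Proposition 2.

**Lemma 4.** *For $z=(y,D,k)$ put $q(z)=e^{h(z)}\max(1,|k|)^{-\delta/2}$. There is $A$ such that, for all $z$,*
$$U(\{z':|z'-z|\le1\})\ \lesssim\ q(z)\ \lesssim\int e^{-(K'-d)|z-z'|}\,U^A(dz').$$

*Proof.* If there are no loops, then $U$ is the unit mass at $0$ and $h(z)=-K'|z|_1$, so the claim is clear. Otherwise, for $\zeta\in Z$, draw independent loops with their weights multiplied by $e^{-\zeta\cdot z}/m(\zeta)$. Let $\mu$ be the mean profile, and let $\Sigma_k$ be the sum of $k$ profiles. All estimates below are uniform in $\zeta\in Z$.

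*Local estimates.* The centred profiles span a fixed space $V$ of dimension $\delta$. By compactness, their covariance is uniformly non-degenerate on $V$ and their third moments are bounded. So their characteristic function $\chi$ satisfies $|\chi(\xi)|\le e^{-c|\xi|^2}$ on a fixed ball of $V$. Also $\chi(\xi/\sqrt k)^k$ converges to the corresponding Gaussian transform.

Take $\omega\ge0$ on $V$ with $\omega(0)>0$, of Schwartz class and with Fourier transform supported in that ball. Fourier inversion applied to translates of $\omega$ gives, for every fixed $r$,
$$\sup_z\mathbb P(|\Sigma_k-z|\le r)\lesssim(1+k)^{-\delta/2}.\tag{2}$$
For large $r$, the function $(r^2-|z|^2)\omega(z)$ has positive integral, and its Fourier transform is supported in the same ball. It is at most a constant times the indicator of $\{|z|\le r\}$. Fourier inversion and dominated convergence give
$$\mathbb P(|\Sigma_k-k\mu|\le r)\gtrsim(1+k)^{-\delta/2}\tag{3}$$
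for large $k$. Enlarging $r$ covers the remaining $k$, by Chebyshev's inequality.

*Goodness.* Let coordinate $i$ be scaled in the component. The expected product of its factors over one loop is at most some $\gamma<1$. The expected length of a loop is bounded on $Z$, because $m$ remains finite when all weights are slightly increased.

The sum in the definition of goodness is at most
$$E=\sum_{l=1}^k(\text{length of loop }l)\cdot(\text{product of the factors of }i\text{ in loops }l+1,\dots,k).$$
Condition on loops $l,\dots,k$ and apply (2) to the first $l-1$ loops. This gives
$$\mathbb E\big[E;\ |\Sigma_k-k\mu|\le r\big]\lesssim\sum_{l=1}^k\gamma^{k-l}l^{-\delta/2}\lesssim(1+k)^{-\delta/2}.$$
By Markov's inequality, (3) remains true for large $A$ when we also require the walk to be $A$-good.

*The two inequalities.* Given $z$, choose $\zeta\in Z$ with $h(z)=\zeta\cdot z$. At most three powers $\rho^{*k'}$ charge the unit ball around $z$, and they have $|k'-k|\le1$. Since $m(\zeta)\le1$, the first inequality follows from (2).

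Slater's condition holds by the choice of $K'$. The Karush–Kuhn–Tucker conditions therefore give
$$z=\lambda\mu+\eta,\qquad\lambda\ge0,\qquad\zeta\cdot\eta=-K'|\eta|_1,$$
where $\lambda=0$ unless $m(\zeta)=1$. Apply the good version of (3) with $\lfloor\lambda\rfloor$ loops. A ball of fixed radius around $\lambda\mu$ then has $U^A$-measure
$$\gtrsim(1+\lambda)^{-\delta/2}e^{\zeta\cdot\lambda\mu}=(1+\lambda)^{-\delta/2}e^{h(z)+K'|\eta|_1}.$$
The last coordinate of $\mu$ is $1$, so $|\lambda-k|\le|\eta|$. Also $\delta\le2d$. The measure is thus $\gtrsim q(z)e^{(K'-d)|\eta|}$, which proves the second inequality. ∎

**Proof of Proposition 2.** Lemma 4 and the choice of $K'$ give, one component at a time,
$$\int W\,dU_1\cdots dU_s\lesssim\int e^{\varphi(x,z)}dz\lesssim\int W\,dU_1^A\cdots dU_s^A.\tag{4}$$

For the upper bounds, fix a path and its factors. By Lemma 3(a), it contributes to $T^\sharp(x)$ only where $\xi_i\ge\nu_i-x_i-O(1)$. The logarithm of its $i$-th final argument is at most $x_i+\xi_i-S_i+O(1)$. Since $K>a_i+b_i$, integration over $\xi$ gives $O(W(x,z))$ times the weight of the path. Likewise, it contributes $O(W(\ln n,z))$ times its weight to $T(n)$, and only if $|z|\lesssim|n|$.

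Extend each piece to a closed walk by a fixed path back to the root. This map is injective and changes weights by a constant factor. With probability bounded below it changes profiles by $O(1)$. As $\ln W$ is Lipschitz, the first inequality of (4) gives the upper bound on $T^\sharp$. The same argument restricted to $|z|\lesssim|n|$ gives the bound on $T(n)$.

For the lower bound, join $A$-good closed walks by fixed connecting paths along the route. For large $A$, the connecting factors are at least $1/A$ with probability bounded below. Apply Lemma 3(b) and integrate over $\xi_i\ge(\nu_i-x_i)_++C_A$. This gives $T^\sharp(x)\gtrsim\int W\,dU_1^A\cdots dU_s^A$, and (4) finishes the proof. ∎

## B Proof of Theorem 3

By Tonelli's theorem it suffices to integrate over one variable $t$. Primes denote derivatives in $t$. A *bounded partition* splits the $t$-axis into points and open intervals whose number is bounded independently of $x$. By o-minimality, a partition remains bounded when we refine it by finitely many definable conditions, with arbitrary real parameters. Intervals on which $f$ is identically $0$ or $\infty$ are trivial.

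**Changes of variable.** On an interval where $f$ is positive and smooth, define
$$u_0=t,\qquad u_{n+1}=\ln\frac f{|u_n'|},\qquad\varepsilon_n=\frac{u_{n+1}'}{u_n'},$$
for as long as $u_n'$ has no zero. Direct calculation gives
$$f=e^{u_{n+1}}|u_n'|,\qquad\ln|\varepsilon_n|=u_{n+1}-u_{n+2},\qquad\varepsilon_{n+1}=1+\frac{(1/\varepsilon_n)'}{u_n'}.\tag{5}$$
Write $\operatorname{osc}$ for supremum minus infimum on the interval. Call the interval *$M$-simple* if, for some $n\le M$, the functions $u_0,\dots,u_{n+1}$ are defined and $C^1$ on it and one of the following holds.

- (a) $\operatorname{osc}u_{n+1}\le M$. By (5), $\int f$ is then within a factor $e^M$ of $\sup e^{u_{n+1}}\cdot\operatorname{osc}u_n$.
- (b) $1/M\le|\varepsilon_n|\le M$. Since $|(e^{u_{n+1}})'|=|\varepsilon_n|f$, the integral is then within a factor $M$ of $\operatorname{osc}e^{u_{n+1}}$.

**Claim.** *There is $M$ such that, for every $x$, at most $M$ points cut the line into trivial and $M$-simple intervals.*

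Given the claim, let $G(x)$ be the supremum of the displayed estimates over all $M$-simple intervals, or $0$ if there are none. Put $G(x)=\infty$ if $f=\infty$ on an interval. Then $G$ is definable and $G\asymp\int f\,dt$. For each fixed $M$ the claim is a first-order sentence, so the oracle finds a suitable $M$. It remains to prove the claim.

**An algebraic relation.** By (F1), after a bounded partition, $f$ is the first coordinate of a continuous non-singular solution $y(t)\in\mathbb R^m$ of an exponential-polynomial system. By the implicit function theorem, $y$ is analytic, and $y'$ is a rational function of the $2m+2$ functions $t,e^t,y,e^y$. Its degree is bounded independently of $x$.

Since $u_{n+1}'=f'/f-u_n''/u_n'$, the same is true of each $\varepsilon_n$. Put $r=2m+3$. A dimension count shows that $\varepsilon_1,\dots,\varepsilon_r$, where defined, satisfy a non-zero real polynomial relation of degree at most $\Delta$. The coefficients may depend on $x$, but $\Delta$ does not. Put $\eta=1/(4r\Delta)$.

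**Case analysis.** Refine the partition so that each of $u_1',\dots,u_{r+3}'$ in turn vanishes identically or nowhere. If one vanishes identically, (a) holds. So assume that none does. Refine again so that each $|\varepsilon_n|$ with $1\le n\le r+1$ stays below $\eta$, stays in $[\eta,1/\eta]$, or stays above $1/\eta$. In the middle case, (b) holds.

Suppose that $|\varepsilon_n|>1/\eta$ for such an $n$. Refine by the condition $|(1/\varepsilon_n)'|\le|u_n'|/2$. Where it holds, (5) gives $\varepsilon_{n+1}\in[1/2,3/2]$, which is (b). Where it fails, $1/\varepsilon_n$ is monotone and $\operatorname{osc}u_n\le2\operatorname{osc}(1/\varepsilon_n)\le4$. This is (a) with index $n-1$.

There remains the case $0<|\varepsilon_n|<\eta$ for all $1\le n\le r+1$. At each point, the two largest terms of the polynomial relation have a ratio bounded by the number of terms. Refine so that this pair of terms is fixed. Then, for an integer vector $q\ne0$ with $|q|_\infty\le\Delta$, the function
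$$\Psi=\sum_{l=1}^rq_l\ln|\varepsilon_l|=\sum_{l=1}^rq_l(u_{l+1}-u_{l+2})$$
has bounded oscillation. Let $n$ be least with $q_n\ne0$. For $n<l\le r+1$ we have $|u_{l+1}'|\le\eta|u_{n+1}'|$. Hence
$$|\Psi'|\ge(1-2r\Delta\eta)|u_{n+1}'|=|u_{n+1}'|/2 .$$
So $\Psi$ is monotone and $\operatorname{osc}u_{n+1}\le2\operatorname{osc}\Psi$, which is (a). ∎

## C Proofs for Conic Integrals

Let $\Lambda$ be a Lipschitz constant of $h$.

**Proof of Lemma 1.** By (C1), $h(L,z,0)\le\Lambda L-c|z|$, so $p$ is finite. Homogeneity gives $h(L,z,0)\le pL$. Hence
$$h(L,z,0)-pL\le-(c|z|-CL)_+ .\tag{6}$$
With (C2) this yields $I(L)\lesssim e^{pL}(2+L)^C$ for all $L\ge0$.

For the lower bound, the set $\{z\in X:h(1,z,0)>p-1/L\}$ is open and non-empty. The map $a$ is continuous on a dense open set. So for some $\varrho\in(0,1]$, the first set contains a ball of radius $\varrho$ on which all coordinates of $a$ lie in $[\varrho,1/\varrho]$. The supremum of these $\varrho$ is a positive subanalytic function of $L$. By (F3) we can take $\varrho\ge L^{-C}$ for large $L$.

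Dilate the ball by $L$. On the dilated ball we have $|\ln a|=O(\ln L)$ and $h(L,z,0)>pL-1$. Thus $I(L)\ge e^{pL}L^{-O(1)}$. ∎

**Proof of Lemma 2.** We treat one term of $I$. Inequality (6) holds with the rate $p$ of the whole sum.

*Step 1: the old variables enter only through logarithms and the domain.* For $B>\Lambda$,
$$e^{h(L,z,\ln a(z))-pL}\asymp\iint_{w>pL-h(L,z,\sigma)}e^{-w-B|\sigma-\ln a(z)|}\,dw\,d\sigma .$$
Put $y=(\sigma,w)$, $\zeta=(L,z)$ and $b=(L,a(z))$. Define the subanalytic cone
$$D=\{(y,\zeta):\ L>0,\ z\in X,\ w>pL-h(L,z,\sigma)\},$$
and write $D_y$ for its fibres. The contribution of our term to $I_1(\ell)$ is $\asymp\int F(\ell,y)\,dy$, where
$$F(\ell,y)=\int_{D_y}e^{\psi(\ell,y,\ln b)}d\zeta,\qquad\psi=-w-B|\sigma-\ln a|-B|\ell-\ln L|-\ln L .$$
As a function of $(\ell,y,\ln b)$, the exponent $\psi$ is homogeneous, Lipschitz and subanalytic.

*Step 2: eliminating the old variables.* We replace the coordinates of $\zeta$, one at a time, by new variables that range over $\mathbb R$. At each stage the following hold:

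- the domain of $y$ and the remaining old variables is a subanalytic cone;
- $b$ is a positive homogeneous subanalytic map on this cone;
- the exponent is a homogeneous Lipschitz subanalytic function of $\ell$, $y$, the new variables and $\ln b$.

Let $t$ be the last remaining coordinate of $\zeta$. Let $x$ consist of $y$ and the other remaining coordinates. Apply (F4) over the sphere $|x|=1$ and extend by homogeneity. Up to a null set, the domain splits into cones of the form
$$x\in Y,\qquad\alpha(x)<\pm(t-\theta(x))<\beta(x).$$
On each of them $b_i\asymp A_i(x)\,(|t-\theta(x)|/|x|)^{q_i}$. The functions $\theta,\alpha,\beta,A_i$ are homogeneous and subanalytic. We may assume that $\alpha$ is positive or identically $0$, and that $\beta$ is finite or identically $\infty$.

Substitute $s=\ln|t-\theta(x)|$. Then $|dt|=e^sds$ and $\ln b_i=\ln A_i+q_i(s-\ln|x|)+O(1)$. To remove the limits of integration we use the following estimate. It holds uniformly for all $\chi$ with Lipschitz constant at most $B'-1$:
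$$\int_{\ln\alpha}^{\ln\beta}e^{\chi(s)}ds\asymp\int_{\mathbb R}\exp\big(\chi(s)+\ln(\beta-\alpha)-\ln\beta-B'(\ln\alpha-s)_+-B'(s-\ln\beta)_+\big)ds .$$
Indeed, $(\beta-\alpha)/\beta\asymp\min(1,\ln(\beta/\alpha))$, and the two tails decay exponentially. If $\alpha=0$ or $\beta=\infty$, omit the corresponding penalty and the terms $\ln(\beta-\alpha)-\ln\beta$.

The three properties are preserved, with $A_i$, $|x|$, $\alpha$, $\beta$ and $\beta-\alpha$ as the new $b$, as needed. After all coordinates of $\zeta$ are eliminated we have, for almost every $y$, a finite sum
$$F(\ell,y)\asymp\sum_j\mathbf 1_{Y_j}(y)\int_{\mathbb R^{n+1}}\exp\psi_j\big(\ell,y,s,\ln a_j(y)\big)\,ds.\tag{7}$$

*Step 3: condition (C2).* Choose a closed subanalytic cone $E$ with empty interior that contains $0$, the boundaries of the $Y_j$ and the discontinuities of the $a_j$. Replace $Y_j$ by the open cone $Y_j\setminus E$, and drop it if it is empty. Put $\Delta(y)=\operatorname{dist}(y,E)$, which is homogeneous.

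The set $\{y\in Y_j:|y|\le R,\ \Delta(y)\ge1/R\}$ is compact. By (F3), the coordinates of $a_j$ and their reciprocals are at most $R^C$ on it, for $R\ge2$. Therefore
$$|\ln a_j(y)|+|\ln\Delta(y)|\lesssim\ln(2+|y|)+(-\ln\Delta(y))_+ .$$
Append $\Delta$ to $a_j$, and subtract $B''(-\ln\Delta)_+$ from $\psi_j$. For large $B''$, condition (C2) then holds on $Y_j\times\mathbb R^{n+1}$.

This change multiplies $F$ by $\omega(y)=\min(1,\Delta(y))^{B''}$. We check that the integral keeps its order. Let $y_0=(0,\Lambda+1)$. For $|e|\le1$ we have $D_y\subseteq D_{y+y_0+e}$, and hence $F(\ell,y+y_0+e)\gtrsim F(\ell,y)$. By (F3), the average of $\omega$ over any unit ball is bounded below. Averaging over $e$ gives $\int F\omega\,dy\gtrsim\int F\,dy$.

*Step 4: condition (C1).* We first show that
$$\int F(0,y)\,e^{\varepsilon|y|}\,dy<\infty\qquad\text{for }\varepsilon=1/(2\Lambda+2).\tag{8}$$
On $D$ we have $w\ge-\Lambda|\sigma|$ by (6). So $|y|\le w+(2\Lambda+1)|\sigma|$, and
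$$-w+\varepsilon|y|\le(1-\varepsilon)(|\sigma|-w).$$
For $B>\Lambda+1$, integration over $w$ and $\sigma$ leaves at most a constant times
$$\exp\big((1-\varepsilon)(h(L,z,\ln a)+|\ln a|-pL)\big)\,e^{-B|\ln L|}/L .$$
By (C2) and (6), the integral of the first factor over $z$ is $O((2+L)^C)$, with $C$ independent of $B$. This proves (8) for large $B$.

It follows that $\psi_j(0,y,s,0)\le-\varepsilon|y|$ for all $y\in Y_j$ and all $s$. Otherwise $\psi_j(0,y,s,0)+\varepsilon|y|\ge c>0$ on a small closed ball. On the dilate of this ball by $R$ we have $\ln a_j=O(\ln R)$. By (7), the dilate contributes at least $e^{cR}R^{-O(1)}$ to (8), which is impossible for large $R$.

Also, the inner integral in (7) is finite for $\ell=0$ and some $y\in Y_j$. By the Lipschitz property, $\int\exp\psi_j(0,0,s,0)\,ds<\infty$. A homogeneous Lipschitz function with this property is negative on the unit sphere, so $\psi_j(0,0,s,0)\le-c|s|$. Altogether,
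$$\psi_j(0,y,s,0)\le\min(-\varepsilon|y|,\ C|y|-c|s|)\le-c'(|y|+|s|).$$
The term added in Step 3 vanishes when the logarithms are set to $0$. So (C1) holds, and each term of (7) yields a conic integral in the variables $(y,s)$. ∎

**Proof of Proposition 3.** Let $p_0$ be the rate of $I$, and put $G_1(\ell)=G(e^\ell)\exp(-p_0e^\ell)$. This function is definable, and $\ln G_1(\ell)=O(\ell)$ by Lemma 1. In a Hardy field, the derivative of $\ln G_1$ has a limit, which must then be finite. So $\ln G_1$ is Lipschitz near infinity.

Consequently $I_1\asymp G_1$ at infinity when $B$ is large; bounded values of $L$ contribute only $O(e^{-B\ell})$ to $I_1$. By Lemma 2, $G_1$ is again $\asymp$ a finite sum of conic integrals. Iterating gives reals $p_0,p_1,\dots$ such that, for every $k$,
$$\ln G(L)-\sum_{i=0}^kp_i\ln_iL=O(\ln_{k+1}L).$$
By (F2), choose $k$ with $\ln G\in\mathcal H_k$. The left side then belongs to $\mathcal H_k$ and grows more slowly than every positive power of $\ln_kL$. Hence it is bounded. ∎

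## D Proofs of Proposition 4 and Theorem 2

**Proof of Proposition 4.** We first show that each term of (1) is $\asymp$ a conic integral. Its exponent is built from $M$ and $z$ by homogeneous Lipschitz subanalytic functions and by $\ln^+|\cdot|$.

Treat the subexpressions $\ln^+|E_l|$ one at a time, outermost first. Replace $E_l$ by a new integration variable $t_l$, and subtract $B_l|t_l-E_l|$ from the exponent. The exponent is Lipschitz in the replaced argument. So for large $B_l\ge1$, the integral changes by a bounded factor. Finally subtract $\sum_l(-\ln|t_l|)_+$. This also changes the integral by a bounded factor, since the previous exponent is Lipschitz in $t$.

The result has the form of Definition 2, with $X=\{(z,t):\text{all }t_l\ne0\}$ and $a=(|t_l|)_l$, and it satisfies (C2). For (C1), set $M$ and all logarithms to $0$ in $\varphi$ and in the $E_l$. Let $\Lambda_0$ bound the sum of the Lipschitz constants of the resulting functions of $z$. Then
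$$h(0,(z,t),0)\le(\Lambda_0-K_1)|z|-|t|_1 ,$$
so any $K_1>\Lambda_0$ gives (C1).

By Theorem 3, $I$ is $\asymp$ a definable function, so Proposition 3 applies. Put $\tau(L)=T(\lceil e^{Lv}\rceil)$, $J(L)=I(e^{\kappa L})$ and $v_*=\min_iv_i$. For large $L$, Proposition 2 and monotonicity give
$$\tau(L)\lesssim J(L)\lesssim T^\sharp(Lv)\le\int_{\xi\ge0}e^{-K|\xi|_1}\,\tau(L+|\xi|_1/v_*)\,d\xi.\tag{9}$$
In the first inequality we used that the penalty in (1) vanishes on $|z|\le C|\lceil e^{Lv}\rceil|$.

By (9), $1\lesssim J(L)\lesssim e^{cL}$. So $I$ has rate $0$. By Proposition 3, $I(N^\kappa)\asymp\prod_{i=0}^k(\ln_iN)^{p_i}$ for some exponents with $p_0\le c$. In particular $J(L+s)\lesssim e^{(c+1)s}J(L)$ for all $s\ge0$.

Use $\tau\lesssim J$ in the last integral of (9). Since $K>(c+2)/v_*$, the region $|\xi|_1>R$ contributes at most $\epsilon(R)J(L)$, where $\epsilon(R)\to0$ uniformly in large $L$. For a large fixed $R$ this part can be absorbed, which leaves $J(L)\lesssim\tau(L+R/v_*)$. Therefore $\tau(L)\gtrsim J(L-R/v_*)\asymp J(L)$. ∎

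**Proof of Theorem 2.** For a rational system, the matrix formula in Appendix A gives a parameter-free definition of $m_j$. The oracle finds $K'$. It also finds $\delta_j$, which is the rank of the Hessian of $\ln m_j$ when loops exist. The other required Lipschitz bounds can be read off the formulas. So all integrands can be constructed, and Theorem 3 applies effectively.

If $T\lesssim f$, the choice of $K$ in *MultiDec* gives $T^\sharp(x)\lesssim f(e^x)$. Conversely, monotonicity gives $T(n)\le K^dT^\sharp(\ln n)$. Since $G\asymp T^\sharp$, *MultiDec* is sound and complete.

In *MultiSynth*, Step 1 compares algebraic numbers with $1$ and is correct by Proposition 1. Step 2 terminates by the same proposition. Step 3 is correct, and Step 4 terminates, by Proposition 4. For a given $k$ the exponents are unique, so the formula used in Step 4 defines them. ∎

## E Proof of Theorem 4

A *log-monomial* is a finite product $H(m)=\prod_i(\lg_im)^{\gamma_i}$. Suppose that a system $Q$ satisfies
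$$Q(m,N,\dots,N)\asymp N^aH(m)\qquad(1\le m\le N,\ N\text{ large}).$$
Choose $\alpha>\max(\gamma_0,0)$ and add a new variable $n$. Leaving the other variables unchanged, define
$$S(n,m)=1+Q(m)+2S(\lfloor n/2\rfloor,m-1),\qquad P(n,m)=1+S(n,m)+2^\alpha P(n,\lfloor m/2\rfloor).$$
We claim that, for $1\le n\le N$ and large $N$,
$$P(n,N,\dots,N)\asymp N^{a+\alpha}\,n\,(\lg n)^{-\alpha}H(\lg n).\tag{10}$$

Let $l=\lfloor\log_2n\rfloor$. Then $P\asymp\sum_y(N/y)^\alpha S(n,y)$, where $y$ ranges over the positive numbers $\lfloor N/2^j\rfloor$.

- For $y>2l$ we have $S(n,y)\asymp nN^aH(y)$. Since $\alpha>\gamma_0$, these terms sum to the order of the term with the smallest such $y$. That term has the order stated in (10).
- For $y\le2l$, monotonicity gives $S(n,y)\lesssim2^{\min(l,y)}N^aH(\lg n)$. Also $\sum_{y\le2l}y^{-\alpha}2^{\min(l,y)}\lesssim(1+l)^{-\alpha}2^l$. So these terms are no larger in order.

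This proves (10).

The toll $(\lg m)^b$ gives any positive exponent $b$ at depth $1$. Formula (10) with $Q=1$ gives any negative one. Each further application of (10) moves the deepest factor one level down and keeps its exponent. So for every $j\ge1$ and every real $b$, some system has exponent $b$ on $\ln_jN$ and no deeper factor.

Finally, orders of growth can be multiplied. Take two systems $T_1,T_2$ on disjoint variables. From each procedure $u$ of the first, add a call of weight $1$ to a copy of the second whose tolls are multiplied by $g_u$. The resulting solution is $T_1(1+T_2)\asymp T_1T_2$. Now choose a factor with exponent $p_k$ at depth $k$, multiply by a factor that corrects the exponent at depth $k-1$, and continue up to depth $1$. ∎
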